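# MORSE INDICES AND MARGINAL VALUES IN PARAMETERIZED OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rockafellar's subdifferentiation formula bounds the generalized marginal values of a parameterized optimization problem by first-order multipliers. We sharpen it under its original hypotheses: finitely many parameters, a locally convex decision space, lower semicontinuity and inf-compactness. Every limiting or horizon subgradient of the optimal value function passes a second-order test along all smooth variations of the problem at some optimal solution. For a variation with rank defect $d\ge1$, the reduced Hessian of the Lagrangian has Morse index at most $d-1$. This always holds for horizon subgradients, and it holds for limiting subgradients when the value function is calm or directionally Lipschitzian. Limits of local optimality conditions give only the bound $d$.

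The estimate is exact for finite-dimensional $C^2$ problems with cone-reducible constraints, including nonlinear and semidefinite programs, under two provisos. The parameters consist of all affine perturbations of the constraints and all linear and isotropic quadratic perturbations of the objective, and each optimal solution has a multiplier of index zero. We then obtain formulas for both subgradient sets and a necessary and sufficient condition for Lipschitz continuity, without a constraint qualification or uniqueness of solutions.

## 1. INTRODUCTION

Consider the family of problems

$$(1.1)\qquad \text{minimize } F(u,x)\text{ over } x\in\mathcal X,$$

where $\mathcal X$ is a separated locally convex space, $u\in R^m$ is a parameter, and $F$ takes the value $+\infty$ at infeasible points. Write $p(u)$ for the optimal value and $X(u)$ for the set of optimal solutions. The subgradients of $p$ play the part of marginal values, and one would like to locate them from the data at points of $X(u)$.

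The basic result is Rockafellar's Theorem 1 in [1]. It bounds these subgradients by means of the vectors $y$ for which $(y,0)$ is a subgradient of $F$ at an optimal solution. The convex hulls in that theorem were later removed [2, Theorem 10.13], and infinite-dimensional parameters were admitted [3]. Further first-order refinements use enhanced multipliers [4] or perturbations in a prescribed direction [5], [6].

The problem of reducing the estimate by higher-order conditions is raised in [1, §3]. It was pursued by Rockafellar [7], which is the closest earlier work, and by Gollan [8]. To see what is at stake, take a smooth nonlinear program and an optimal solution. Let $N$ be the common kernel of the active constraint gradients, and let $d$ be the number of these gradients minus their rank. Second-order conditions at nearby solutions make the Hessian of the Lagrangian positive semidefinite on a limit of tangent subspaces. Such a limit can have codimension $d$ in $N$, so this reasoning allows $d$ negative eigenvalues on $N$. Correspondingly, Lipschitz estimates for optimal control costs have been proved when abnormal multipliers have infinite index [9], and recently, for sub-Riemannian distances, when their index strictly exceeds the corank [10].

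We lower the bound to $(d-1)^+=\max\{d-1,0\}$. This is done in the abstract setting (1.1), always for horizon subgradients, and for limiting subgradients when $p$ is calm or directionally Lipschitzian (§2). In §3 we prove a converse for finite-dimensional smooth problems with cone-reducible constraints. If the parameterization is the full one (3.6) and every solution has a multiplier of index zero, then *every* multiplier within the bound produces a subgradient. For that class the estimate is an equality.

The number $d-1$ has appeared before in theorems asserting the existence of one good multiplier. Arutyunov's index bound [11] was lowered at abnormal minimizers in [12], [13]; see also Yuan [14] for two quadratic constraints and Baccari and Trad [15] for $d=1$. An outer estimate needs more, since the bound must hold for each subgradient, including those inherited from nearby problems. Our proof uses the comparison with a linear-quadratic model that is familiar from second-order open mapping theorems [16, Chapter 20], [9], together with the classical parity argument for the degree of an even mapping.

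We assume throughout that $F$ is lower semicontinuous and never $-\infty$, that $p(u)$ is finite at the parameter $u$ under study, and that

$$(1.2)\qquad \begin{cases}\text{for every }\bar u\text{ in an open set containing }u\text{ and every }\alpha\in R,\\ \text{there are a neighborhood }U\text{ of }\bar u\text{ and a compact set }K\subset\mathcal X\\ \text{such that } u'\in U,\ F(u',x)\le\alpha\ \Rightarrow\ x\in K.\end{cases}$$

This is the local form of the assumption in [1]. It makes $p$ lower semicontinuous near $u$, with $X(u')\ne\emptyset$ wherever $p(u')<\infty$. For such $u'$ it also gives, by lower semicontinuity of $F$, the following property:

$$(1.3)\qquad \begin{cases}\text{if } u^k\to u',\ x^k\in X(u^k)\text{ and }\limsup p(u^k)\le p(u'),\text{ then the }x^k\\ \text{lie in a compact set and all their cluster points belong to }X(u').\end{cases}$$

An *$F$-neighborhood* of a point $(u,x)$ where $F$ is finite is the part of an ordinary neighborhood on which $|F-F(u,x)|<\varepsilon$, for some $\varepsilon>0$. The upper subderivative is

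$$F^\uparrow(u,x;h,w)=\sup_{V}\ \limsup_{(u',x')\to(u,x),\ t\downarrow0}\ \inf_{(h',w')\in V}\frac{F(u'+th',x'+tw')-F(u',x')}{t},$$

where $V$ runs through the neighborhoods of $(h,w)$ and convergence is in the sense of $F$-neighborhoods. The Clarke subgradient set $\partial F(u,x)$ consists of the continuous linear functionals majorized by $F^\uparrow(u,x;\cdot)$. The singular set $\partial^\circ F(u,x)$ consists of those that are nonpositive wherever $F^\uparrow(u,x;\cdot)<\infty$. The same definitions apply to $p$.

We call $p$ *calm* at $u$ if $p(u')\ge p(u)-\kappa|u'-u|$ for some $\kappa$ and all $u'$ near $u$. It is *directionally Lipschitzian* at $u$ if there are $h_0\in R^m$ and $\beta\in R$ such that

$$(1.4)\qquad p(u'+th)\le p(u')+t\beta$$

for all $(u',p(u'))$ near $(u,p(u))$, all $h$ near $h_0$ and all small $t>0$.

## 2. SMOOTH VARIATIONS AND A SUBDIFFERENTIATION FORMULA

A vector $y$ is a *proximal subgradient* of $p$ at $u$, written $y\in\partial^*p(u)$, if for some $r>0$

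$$(2.1)\qquad p(u')\ge p(u)+\langle y,u'-u\rangle-\tfrac r2|u'-u|^2\quad\text{for all }u'\text{ near }u.$$

Consider sequences satisfying

$$(2.2)\qquad u^k\to u,\quad p(u^k)\to p(u),\quad y^k\in\partial^*p(u^k),\quad \lambda_ky^k\to y.$$

The vectors $y$ obtained with $\lambda_k=1$ form the set $Y(u)$ of *limiting subgradients*. Those obtained with $\lambda_k\downarrow0$ form the set $Y_0(u)$ of *horizon subgradients*. We use two known facts about lower semicontinuous functions on $R^m$. First, by [17],

$$(2.3)\qquad \partial p(u)=\operatorname{cl\,co}\,[Y(u)+Y_0(u)].$$

Second, $p$ is Lipschitz continuous near $u$ if and only if $Y_0(u)=\{0\}$ [2, Theorem 9.13]. The theorem in [1] is obtained by convexifying the inclusions $Y(u)\subset M(u)$ and $Y_0(u)\subset M_0(u)$, where

$$\begin{aligned}M(u)&=\{y\mid \exists x\in X(u)\text{ with }(y,0)\in\partial F(u,x)\},\\ M_0(u)&=\{y\mid \exists x\in X(u)\text{ with }(y,0)\in\partial^\circ F(u,x)\}.\end{aligned}$$

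These are the inclusions we shall improve.

Since $F$ need not have derivatives, we take second-order information from the smooth changes of cost and parameter that the problem permits. Let $B$ be a closed ball about the origin of some Euclidean space. Consider the $C^2$ mappings $(g_0,g):B\to R\times R^m$ that vanish at $0$. Such a mapping is *available* at $(u',x')$ if

$$(2.4)\qquad \forall z\in B\ \ \exists x''\in\mathcal X\ \text{ with }\ F(u'-g(z),x'')\le F(u',x')+g_0(z).$$

It is a *variation* of $F$ at $(u,x)$ if, for every $\varepsilon>0$, there is an $F$-neighborhood of $(u,x)$ at each point of which some mapping within $\varepsilon$ of $(g_0,g)$ in the $C^2$ norm is available.

For instance, let $F(u,x)=f(x)+\varphi(G(x)+u)$ with $\varphi$ arbitrary, and let $T$ be a linear mapping from a Euclidean space into $\mathcal X$. Then (2.4) is satisfied by

$$(2.5)\qquad z\mapsto\big(f(x'+Tz)-f(x'),\ G(x'+Tz)-G(x')\big).$$

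If these mappings are of class $C^2$ and depend continuously on $x'$ in the $C^2$ norm, the one with $x'=x$ is a variation.

Given a variation, a number $\lambda\in\{0,1\}$ and a vector $y\in R^m$, put

$$(2.6)\qquad \begin{gathered}A=\nabla g(0),\qquad N=\ker A,\qquad d=m-\operatorname{rank}A,\qquad Q(w)=\nabla^2g(0)[w,w],\\ \ell=\lambda g_0+\langle y,g\rangle,\qquad H(w)=\nabla^2\ell(0)[w,w].\end{gathered}$$

We call $d$ the *rank defect*. The *index* is the greatest dimension of a subspace of $N$ on which $H$ is negative definite. The pair $(\lambda,y)$ passes the *index test* if

(a) $\nabla\ell(0)=0$ and the index is at most $d$;

(b) in case $d\ge1$, every $d$-dimensional subspace of $N$ on which $H$ is negative definite contains a vector $w\ne0$ with $Q(w)\in\operatorname{range}A$.

It passes the *strong index test* if $\nabla\ell(0)=0$ and the index is at most $(d-1)^+$. The two tests are equivalent whenever

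$$(2.7)\qquad w\in N,\ \ Q(w)\in\operatorname{range}A\ \ \Rightarrow\ \ H(w)\ge0.$$

In particular they are equivalent for $\lambda=0$. In that case $\nabla\ell(0)=0$ says that $y\perp\operatorname{range}A$, and $H(w)=\langle y,Q(w)\rangle$.

**THEOREM 1.** *Under the assumptions of §1, let $M^\sharp(u)$ be the set of vectors $y$ for which there is an $x\in X(u)$ such that $(y,0)\in\partial F(u,x)$ and $(1,y)$ passes the index test for every variation of $F$ at $(u,x)$. Let $M_0^\sharp(u)$ be the set of vectors $y$ for which there is an $x\in X(u)$ such that $(y,0)\in\partial^\circ F(u,x)$ and $(0,y)$ passes the strong index test for every such variation. Then*

$$(2.8)\qquad Y(u)\subset M^\sharp(u)\subset M(u),\qquad Y_0(u)\subset M_0^\sharp(u)\subset M_0(u),$$

*and consequently*

$$(2.9)\qquad \partial p(u)\subset\operatorname{cl\,co}\,[M^\sharp(u)+M_0^\sharp(u)].$$

**Proof.** By (2.3), only (2.8) needs proof. Take sequences as in (2.2) and let $\lambda=\lim\lambda_k\in\{0,1\}$. Choose $x^k\in X(u^k)$. By (1.3) these points have a cluster point $x\in X(u)$. Every $F$-neighborhood of $(u,x)$ contains $(u^k,x^k)$ for infinitely many $k$. We show that this one point $x$ meets all the requirements.

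*Step 1: the first-order condition.* Here we follow [1]. Let $\beta>F^\uparrow(u,x;h,w)$ be real and let $\varepsilon>0$. For infinitely many $k$ and all small $t>0$, there is an $h'$ with $|h'-h|\le\varepsilon$ and $p(u^k+th')\le p(u^k)+t\beta$. Apply (2.1) at $u^k$ and let $t\downarrow0$ to get

$$\langle y^k,h\rangle-\varepsilon|y^k|\le\beta.$$

Multiplying by $\lambda_k$, and letting $k\to\infty$ and then $\varepsilon\downarrow0$, we obtain $\langle y,h\rangle\le\lambda\beta$. Thus $(y,0)$ belongs to $\partial F(u,x)$ if $\lambda=1$, and to $\partial^\circ F(u,x)$ if $\lambda=0$.

*Step 2: two properties of the nearby problems.* Fix a variation $(g_0,g)$ at $(u,x)$. After passing to a subsequence, we have mappings $(g_0^k,g^k)$, available at $(u^k,x^k)$, that converge to it in $C^2$. Hence

$$(2.10)\qquad p(u^k-g^k(z))\le p(u^k)+g_0^k(z)\quad\text{for all }z\in B.$$

Put $\ell_k=\lambda_k(g_0^k+\langle y^k,g^k\rangle)$ and $A_k=\nabla g^k(0)$. Then $\ell_k\to\ell$ in $C^2$. By (2.1) and (2.10), the augmented Lagrangian $\ell_k+\frac12\lambda_kr_k|g^k|^2$ has a local minimum at $0$ for some $r_k$. Therefore

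$$(2.11)\qquad \nabla\ell_k(0)=0,\qquad \nabla^2\ell_k(0)\text{ is positive semidefinite on }\ker A_k.$$

Directly from (2.10) we also have

$$(2.12)\qquad z\in B,\ \ g^k(z)=0\ \ \Rightarrow\ \ \ell_k(z)\ge0.$$

The ball in (2.12) does not depend on $k$. This is where the global optimality of $x^k$ enters. The remaining steps use only (2.11), (2.12) and the $C^2$ convergence of the mappings $(\ell_k,g^k)$, which vanish at $0$.

*Step 3: condition* (a). By (2.11), $\nabla\ell(0)=0$. Let $H$ be negative definite on a subspace $W\subset N$, and put $S=N^\perp\oplus W$. Then $S\cap\ker A=W$.

For all large $k$, the mapping $A_k$ is injective on $S$. Otherwise a sequence of unit vectors in $S\cap\ker A_k$ would cluster at a unit vector $w\in W$, and (2.11) would give $H(w)\ge0$. It follows that $m-d+\dim W=\dim S\le m$, which proves (a).

There is also a $\delta>0$ such that, for all large $k$,

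$$(2.13)\qquad g^k(z)\ne0\quad\text{whenever }z\in S,\ 0<|z|\le\delta.$$

If not, then along a subsequence there are nonzero $z_k\in S$ with $z_k\to0$, $g^k(z_k)=0$ and $z_k/|z_k|\to w$. The $C^2$ convergence and (2.11) yield

$$Aw=\lim\frac{g^k(z_k)}{|z_k|}=0,\qquad H(w)=\lim\frac{2\ell_k(z_k)}{|z_k|^2}.$$

Thus $w$ is a unit vector in $W$, and $H(w)\ge0$ by (2.12). This is impossible.

*Step 4: condition* (b). Suppose that $\dim W=d\ge1$ and that $Q(w)\notin\operatorname{range}A$ for every nonzero $w\in W$. Now $\dim S=m$. Define $\Gamma:S\to R^m$ by

$$\Gamma(v+w)=Av+\tfrac12Q(w),\qquad v\in N^\perp,\ w\in W.$$

This mapping vanishes only at $0$, and $\Gamma(t^2v+tw)=t^2\Gamma(v+w)$. Hence $|\Gamma(v+w)|\ge\gamma(|v|+|w|^2)$ for some $\gamma>0$. Taylor's formula gives

$$g(v+w)=\Gamma(v+w)+o(|v|+|w|^2).$$

We can therefore choose an open ball $\Omega\subset S$ about $0$, of radius at most $\delta$, on whose boundary $|g-\Gamma|<|\Gamma|$. For large $k$ the same inequality holds with $g^k$ in place of $g$. By homotopy invariance of the Brouwer degree,

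$$\deg(\Gamma,\Omega,0)=\deg(g^k,\Omega,0)=\pm1.$$

The last equality holds because $0$ is the only zero of $g^k$ in $\Omega$, by (2.13), and $A_k$ is invertible on $S$.

On the other hand, $\operatorname{range}A$ is a proper subspace of $R^m$. By Sard's theorem, $\Gamma$ has a regular value $q\notin\operatorname{range}A$ so close to $0$ that $\deg(\Gamma,\Omega,q)=\deg(\Gamma,\Omega,0)$. Each solution of $\Gamma(v+w)=q$ has $w\ne0$. The reflection $v+w\mapsto v-w$ preserves both $\Gamma$ and $\Omega$, so it divides the finitely many solutions in $\Omega$ into pairs. The degree is then a sum of an even number of terms $\pm1$, and so is even. This contradiction proves (b).

Since the two tests agree when $\lambda=0$, the proof is complete. ∎

When $\mathcal X$ is normed, a subsequence of $x^k$ converges to $x$, and $(y^k,0)$ is a proximal subgradient of $F$ at $(u^k,x^k)$. In that case $\partial F$ and $\partial^\circ F$ can be replaced in Theorem 1 by the limiting and horizon subgradient sets of $F$. The theorem thus refines the estimates of $Y(u)$ and $Y_0(u)$ in [2, Theorem 10.13] as well.

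**COROLLARY 1.** *Suppose, in addition, that $p$ is calm or directionally Lipschitzian at $u$. Then Theorem 1 remains true with the strong index test in the definition of $M^\sharp(u)$.*

**Proof.** Keep the notation of the preceding proof, with $\lambda_k=1$.

Suppose first that $p$ is calm. We verify (2.7). Let $w\in N$ and $A\zeta+Q(w)=0$, and put $z(t)=tw+\frac12t^2\zeta$. Then

$$g(z(t))=o(t^2),\qquad g_0(z(t))=\ell(z(t))+o(t^2)=\tfrac12t^2H(w)+o(t^2).$$

By (2.10) and lower semicontinuity, $p(u-g(z))\le p(u)+g_0(z)$ for small $z$. Calmness now gives $H(w)\ge0$.

Suppose next that (1.4) holds, and that $H$ is negative definite on a subspace $W\subset N$ of dimension $d\ge1$. Multiplying $(h_0,\beta)$ by a small positive number, we may assume $\beta<1+\langle y,h_0\rangle$. The set

$$\{a-Q(w)/H(w)\mid a\in\operatorname{range}A,\ w\in W,\ |w|=1\}$$

is a smooth image of a manifold of dimension $m-1$, so it has measure zero. Choose $h$ outside this set, so close to $h_0$ that (1.4) applies and $\beta<1+\langle y,h\rangle$. Put

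$$\tilde g^k=g^k+\ell_kh,\qquad \tilde g=g+\ell h.$$

The Jacobians at $0$ are unchanged, so (2.11) persists. The new quadratic term is $Q(w)+H(w)h$, which lies outside $\operatorname{range}A$ for every nonzero $w\in W$. Steps 3 and 4 will therefore give a contradiction once we verify (2.12) for $\tilde g^k$, on a smaller fixed ball and for large $k$.

Suppose $\tilde g^k(z)=0$ and $\ell_k(z)=-t<0$. Then $g^k(z)=th$, and (2.10) becomes

$$p(u^k-th)\le p(u^k)-t(1+\langle y^k,h\rangle).$$

If $z$ lies in a sufficiently small fixed ball and $k$ is large, then $t$ is small and $u'=u^k-th$ is near $u$. Moreover $p(u')$ is near $p(u)$, by the last inequality and lower semicontinuity. Hence (1.4) gives $p(u^k)\le p(u')+t\beta<p(u^k)$, which is absurd. ∎

**COROLLARY 2.** *Under the assumptions of §1, suppose that for each $x\in X(u)$ and each $y\ne0$ with $(y,0)\in\partial^\circ F(u,x)$ there is a variation at $(u,x)$ for which $(0,y)$ has index at least $d$. Then $p$ is Lipschitz continuous near $u$.*

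**Proof.** If such a pair $(0,y)$ passed the strong test, then $A^Ty=0$ would force $d\ge1$, and the index would be at most $d-1$. Hence $M_0^\sharp(u)=\{0\}$, and $Y_0(u)=\{0\}$. ∎

The criterion in [1, Corollary 3] requires that no such $y$ exist at all.

For an infinite-dimensional instance, let $\mathcal X$ be a Hilbert space with its weak topology, and minimize $\|x\|^2$ subject to $G(x)+u=0$. Assume that $G$ is $C^2$ in norm and weakly continuous on bounded sets. The assumptions of §1 hold at every feasible $u$. Convergence in the sense of $F$-neighborhoods implies norm convergence, so (2.5) supplies variations. Corollary 2 therefore applies when, at each solution $x$, every nonzero $y\perp\operatorname{range}\nabla G(x)$ gives $\langle y,\nabla^2G(x)\rangle$ an index on $\ker\nabla G(x)$ that is *at least* the corank of $\nabla G(x)$. This may be compared with the infinite index assumed in [9] and the strict inequality assumed in [10].

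The bound on marginal values follows by duality.

**COROLLARY 3.** *Under the assumptions of §1, suppose that $\partial p(u)\ne\emptyset$ and that $\langle y,h\rangle\le0$ for all $y\in M_0^\sharp(u)$. Then*

$$p^\uparrow(u;h)\le\sup\{\langle y,h\rangle\mid y\in M^\sharp(u)\}.$$

**Proof.** In this case $p^\uparrow(u;\cdot)$ is the support function of $\partial p(u)$ [1, (1.12)]. Apply (2.9). ∎

## 3. THE ROLE OF THE RANK DEFECT IN CONSTRAINED PROBLEMS

We now compute the tests for a concrete class of problems and ask whether any further multipliers could be discarded. Let $\mathcal X=R^n$ and $u=(c,v)$, and consider

$$(3.1)\qquad \text{minimize } f(v,x)\ \text{ subject to }\ G(v,x)+c\in D,$$

where $f$ and $G$ are $C^2$ and $D$ is a closed subset of a Euclidean space. The assumptions of §1 remain in force.

We suppose that $D$ is *cone-reducible*. This means that near each $\bar c\in D$ it coincides with $\Xi^{-1}(C)$, where $\Xi$ is a $C^2$ mapping into some $R^j$, $\Xi(\bar c)=0$, $\nabla\Xi(\bar c)$ is surjective, and $C$ is a closed convex cone containing no line. Convex polyhedra, second-order cones, semidefinite cones and their products have this property; see [18, §3.4.4].

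For each $x\in X(u)$ fix such a reduction at $\bar c=G(v,x)+c$, and put

$$(3.2)\qquad \begin{gathered}\Phi(u',x')=\Xi(G(v',x')+c'),\qquad L_{\lambda,\eta}=\lambda f+\langle\eta,\Phi\rangle,\\ J=\nabla_x\Phi(u,x),\qquad N(x)=\ker J,\qquad d(x)=j-\operatorname{rank}J.\end{gathered}$$

With $C^\circ$ denoting the polar cone, the first-order multiplier sets are

$$K_\lambda(x)=\{\eta\in C^\circ\mid\nabla_xL_{\lambda,\eta}(u,x)=0\},\qquad\lambda=0,1.$$

The *index* of $\eta\in K_\lambda(x)$ is the number of negative eigenvalues of $\nabla^2_{xx}L_{\lambda,\eta}(u,x)$ restricted to $N(x)$. Define

$$(3.3)\qquad Z_\lambda(u)=\{\nabla_uL_{\lambda,\eta}(u,x)\mid x\in X(u),\ \eta\in K_\lambda(x)\text{ has index}\le(d(x)-1)^+\}.$$

In nonlinear programming $\Xi$ simply selects the active constraints. Then $L_{\lambda,\eta}$ is the usual Lagrangian, and $N(x)$ and $d(x)$ are the objects described in §1.

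One of our hypotheses will be the usual weak second-order condition:

$$(3.4)\qquad \text{for every }x\in X(u),\text{ some }\bar\eta\in K_1(x)\text{ has index }0.$$

**THEOREM 2.** *For problem* (3.1) *under the assumptions above, $Y_0(u)\subset Z_0(u)$. If $p$ is calm at $u$, or $p$ is directionally Lipschitzian at $u$, or* (3.4) *holds, then also*

$$(3.5)\qquad Y(u)\subset Z_1(u),\qquad \partial p(u)\subset\operatorname{cl\,co}\,[Z_1(u)+Z_0(u)].$$

*In particular,* (3.5) *holds if $Z_0(u)=\{0\}$, or if $D$ is a convex cone with nonempty interior.*

**Proof.** Fix $x\in X(u)$. Because of the parameter $c$, the derivative $\nabla_u\Phi(u,x)$ is surjective. Hence there is a linear mapping $T:R^m\to R^{m-j}$ such that

$$\Psi(u',x')=(\Phi(u',x'),Tu',x')$$

is a $C^2$ diffeomorphism near $(u,x)$. In these coordinates $F$ is a smooth function plus the indicator of the convex cone $C\times R^{m-j+n}$. The first-order condition in Theorem 1 therefore says that

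$$(y,0)=\nabla L_{\lambda,\eta}(u,x)\quad\text{for some }\eta\in C^\circ.$$

For feasible $(u',x')$ near $(u,x)$ and small $z\in R^{m-j+n}$, let

$$\omega'(z)=\Psi^{-1}\big(\Psi(u',x')+(0,z)\big).$$

This point is feasible, since the value of $\Phi$ is unchanged. Write its parameter component as $u'-g'(z)$, and let $g_0'(z)$ be the change in $f$ from $(u',x')$ to $\omega'(z)$. Then $(g_0',g')$ is available at $(u',x')$ and depends continuously on that point in the $C^2$ norm. Taking $(u',x')=(u,x)$, we obtain a variation $(g_0,g)$ and a parameterization $\omega$ of the manifold $\{\Phi=0\}$.

The derivative of $\omega$ at $0$ identifies the space of the variable $z$ with

$$\{(h,\xi)\mid\nabla_u\Phi(u,x)h+J\xi=0\},$$

and identifies $A$ with $(h,\xi)\mapsto-h$. Thus $\ker A$ corresponds to $\{0\}\times N(x)$, and

$$m-\operatorname{rank}A=m-(m-j+n)+\dim N(x)=d(x).$$

Up to a constant, $\ell$ is the composite of $\omega$ with $L_{\lambda,\eta}(u',x')-\langle y,u'\rangle$. The latter function has zero gradient at $(u,x)$. Hence $H$ on $\ker A$ is $\nabla^2_{xx}L_{\lambda,\eta}(u,x)$ on $N(x)$, and the strong test is precisely the bound in (3.3). Theorem 1 and Corollary 1 give the horizon inclusion and the first two cases of (3.5).

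Under (3.4), put $\bar y=\nabla_uL_{1,\bar\eta}(u,x)$, and let $\bar\ell$ and $\bar H$ be the corresponding objects in (2.6). Then $\nabla\ell(0)=\nabla\bar\ell(0)=0$, so $y-\bar y\perp\operatorname{range}A$. If $w\in\ker A$ and $Q(w)\in\operatorname{range}A$, it follows that $H(w)=\bar H(w)\ge0$. This is (2.7), and (3.5) follows again.

If $Z_0(u)=\{0\}$, then $p$ is Lipschitz continuous near $u$ and hence calm. Finally, let $D$ be a convex cone and $c_0\in\operatorname{int}D$. For $(u',p(u'))$ near $(u,p(u))$, the sets $X(u')$ lie in one compact set. Their points remain feasible at $u'+th$ when $h$ is near $(c_0,0)$ and $t>0$ is small, while the objective changes by $O(t)$ uniformly. Thus (1.4) holds. ∎

To obtain equality, we let the parameters move the first derivatives of the data as well as the constraint values. The parameterization is called *full* if $v=(P,a,b)$ and

$$(3.6)\qquad f(v,x)=\varphi(x)+\langle a,x\rangle+b|x|^2,\qquad G(v,x)=\psi(x)+Px.$$

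Here $\varphi$ and $\psi$ are fixed $C^2$ mappings, $P$ ranges over all matrices of the appropriate size, $a\in R^n$ and $b\in R$.

**THEOREM 3.** *For problem* (3.1) *with $D$ cone-reducible and the full parameterization* (3.6), *assume that $p(u)$ is finite and that* (1.2) *and* (3.4) *hold. Then*

$$(3.7)\qquad Y(u)=Z_1(u),\qquad Y_0(u)=Z_0(u),\qquad \partial p(u)=\operatorname{cl\,co}\,[Z_1(u)+Z_0(u)].$$

**Proof.** In view of Theorem 2 and (2.3), we need only show that $Z_1(u)\subset Y(u)$ and $Z_0(u)\subset Y_0(u)$. Fix $x\in X(u)$ and write $d=d(x)$. Let $\bar\eta\in K_1(x)$ have index $0$, and let $\eta\in K_1(x)$ have index at most $(d-1)^+$.

We shall perturb the constraint gradients so as to remove the negative directions of $\eta$ from their kernel. Of the $d$ dimensions in $\ker J^T$, at most one is set aside to keep both multipliers stationary. The multiplier $\bar\eta$ will ensure that $x$ remains globally optimal.

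*Step 1: the perturbation.* Choose a subspace $N_+\subset N(x)$, of codimension at most $(d-1)^+$, on which $\nabla^2_{xx}L_{1,\eta}(u,x)$ is positive semidefinite. The space

$$V=\{\zeta\in\ker J^T\mid\langle\zeta,\eta-\bar\eta\rangle=0\}$$

has dimension at least $(d-1)^+$. Hence there is a linear mapping $\Lambda:R^n\to V$ with $N(x)\cap\ker\Lambda=N_+$. Since $V\perp\operatorname{range}J$,

$$(3.8)\qquad \ker(J+t\Lambda)=N_+\quad\text{for all }t\ne0.$$

Because $C$ contains no line, there is an $e\in R^j$ with $\langle e,q\rangle\le-|q|$ for all $q\in C$. Thus

$$(3.9)\qquad -\langle\zeta+\varepsilon e,q\rangle\ge\varepsilon|q|\quad\text{for }\zeta\in C^\circ,\ q\in C,\ \varepsilon>0.$$

Choose $\mu>0$ so large that $\|\nabla^2_{xx}\langle e,\Phi\rangle(u,x)\|\le2\mu$ and

$$(3.10)\qquad \langle e,J\xi\rangle\le\mu|\xi|^2\quad\text{whenever }x+\xi\text{ is feasible at }u.$$

For small $\xi$, (3.10) follows from $\langle e,\Phi(u,x+\xi)\rangle\le0$ and Taylor's formula. Outside a neighborhood of $0$, it holds for all $\xi$ once $\mu$ is large enough.

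Let $E$ be a right inverse of $\nabla\Xi(\bar c)$. Consider the following problem in the variable $x+\xi$:

$$\begin{aligned}&\text{minimize}&&f(v,x+\xi)+\varepsilon\big(2\mu|\xi|^2-\langle e,J\xi\rangle\big)-t\langle\bar\eta+\varepsilon e,\Lambda\xi\rangle\\ &\text{subject to}&&G(v,x+\xi)+c+tE\Lambda\xi\in D.\end{aligned}$$

Apart from a constant in the objective, this is (3.1) for a parameter $u(\varepsilon,t)$ that depends continuously on $(\varepsilon,t)$, with $u(0,0)=u$. At $(u(\varepsilon,t),x)$ we have $\Phi=0$ and $\nabla_x\Phi=J+t\Lambda$. For both $\zeta=\eta$ and $\zeta=\bar\eta$, direct calculation gives

$$(3.11)\qquad \nabla_xL_{1,\zeta+\varepsilon e}(u(\varepsilon,t),x)=t\Lambda^T(\zeta-\bar\eta)=0,$$

$$(3.12)\qquad \nabla^2_{xx}L_{1,\zeta+\varepsilon e}(u(\varepsilon,0),x)\succeq\nabla^2_{xx}L_{1,\zeta}(u,x)+2\mu\varepsilon I.$$

*Step 2: $x$ is the unique solution.* Fix a small $\varepsilon>0$. For $t=0$ the feasible set is unchanged, and by (3.10) the term added to the objective is at least $\varepsilon\mu|\xi|^2$ on it. Hence $X(u(\varepsilon,0))=\{x\}$.

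We claim that $X(u(\varepsilon,t))=\{x\}$ for all small $t$. Otherwise there are $t_k\to0$ and solutions $x+\xi_k\in X(u(\varepsilon,t_k))$ with $\xi_k\ne0$. Since $x$ is always feasible, (1.3) applies and gives $\xi_k\to0$. Put

$$\Phi_k=\Phi(u(\varepsilon,t_k),x+\xi_k)=J\xi_k+o(|\xi_k|).$$

Then $\Phi_k\in C$. Let $\bar H$ be the quadratic form on the left of (3.12) for $\zeta=\bar\eta$; it is positive definite on $N(x)$. Comparing the objective values at $x+\xi_k$ and $x$, and using (3.9) and (3.11), we get

$$0\ge\tfrac12\bar H(\xi_k)+\varepsilon|\Phi_k|+o(|\xi_k|^2).$$

Thus $\Phi_k=O(|\xi_k|^2)$. Any cluster point $w$ of $\xi_k/|\xi_k|$ then satisfies $Jw=0$ and $\bar H(w)\le0$, a contradiction.

*Step 3: a proximal subgradient.* Put $u'=u(\varepsilon,t)$ and $L'=L_{1,\eta+\varepsilon e}$, and let $H'$ be the quadratic form of $\nabla^2_{xx}L'(u',x)$. By Step 2 and (3.12), we may fix $t\in(0,\varepsilon)$ so small that $X(u')=\{x\}$ and $H'$ is positive definite on $N_+$. We claim that

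$$y'=\nabla_uL'(u',x)\in\partial^*p(u').$$

If not, there are $h_k\to0$ with

$$p(u'+h_k)<p(u')+\langle y',h_k\rangle-k|h_k|^2.$$

Choose $x+\xi_k\in X(u'+h_k)$. By (1.3), $\xi_k\to0$. Now put $\Phi_k=\Phi(u'+h_k,x+\xi_k)\in C$. By (3.9),

$$p(u'+h_k)\ge L'(u'+h_k,x+\xi_k)+\varepsilon|\Phi_k|,\qquad p(u')=L'(u',x).$$

Taylor's formula and (3.11) therefore yield

$$k|h_k|^2+\varepsilon|\Phi_k|+\tfrac12H'(\xi_k)<o(|\xi_k|^2)+O(|h_k||\xi_k|+|h_k|^2).$$

This forces $\xi_k\ne0$ for large $k$ and $h_k=o(|\xi_k|)$, and then $\Phi_k=O(|\xi_k|^2)$. Any cluster point $w$ of $\xi_k/|\xi_k|$ satisfies $(J+t\Lambda)w=0$ and $H'(w)\le0$. By (3.8) this contradicts the choice of $t$, and the claim is proved.

*Step 4: passage to the limit.* As $\varepsilon\downarrow0$, we have $u'\to u$, $p(u')=f(v',x)\to p(u)$ and $y'\to\nabla_uL_{1,\eta}(u,x)$. Hence $Z_1(u)\subset Y(u)$.

Finally, let $\eta\in K_0(x)$ have index at most $(d-1)^+$. For every positive integer $k$, the multiplier $\bar\eta+k\eta\in K_1(x)$ satisfies the same bound, because $\bar\eta$ has index $0$. By what has just been proved,

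$$\nabla_uL_{1,\bar\eta}(u,x)+k\nabla_uL_{0,\eta}(u,x)\in Y(u).$$

Choose $y^k\in\partial^*p(u^k)$ within distance $1$ of this vector, with $|u^k-u|+|p(u^k)-p(u)|<1/k$. Then $y^k/k\to\nabla_uL_{0,\eta}(u,x)$. Hence $Z_0(u)\subset Y_0(u)$. ∎

The formula for $Y_0(u)$ singles out a condition on the constraints alone:

$$(3.13)\qquad \text{every nonzero }\eta\in K_0(x)\text{ has index at least }d(x).$$

In nonlinear programming it holds vacuously under the Mangasarian–Fromovitz condition, which says that $K_0(x)=\{0\}$.

**COROLLARY 4.** (a) *Under the hypotheses of Theorem 3, $p$ is Lipschitz continuous near $u$ if and only if* (3.13) *holds at every $x\in X(u)$.*

(b) *Let $\psi$ be $C^2$, let $D$ be closed and cone-reducible, and let $\psi(x)\in D$. Then* (3.13) *holds for this constraint at $x$ if and only if $p$ is Lipschitz continuous near $u$ in every problem* (3.1) *that satisfies* (1.2) *and has $G(v,\cdot)+c=\psi$ and $X(u)=\{x\}$.*

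**Proof.** Since $\nabla_u\Phi(u,x)$ is surjective, $Z_0(u)=\{0\}$ exactly when (3.13) holds throughout $X(u)$. Part (a) follows from Theorem 3, and the sufficiency of (3.13) in (b) follows from Theorem 2.

For necessity in (b), use (3.6) with $\varphi=|\cdot-x|^2$ and $u=0$. Then $X(0)=\{x\}$, (1.2) holds on the open set where $b>-1$, and (3.4) holds with $\bar\eta=0$. Apply (a). ∎

We end with three nonlinear programs in which only the constraint values are perturbed. In each of them (1.2) holds, $X(0)=\{0\}$, and $\nabla_uL_{\lambda,\eta}=\eta$.

**Example 1: the improvement is strict.** Minimize $x_1^2$ subject to

$$-x_1^2+x_1x_2+u_1\le0,\qquad x_2+u_2=0.$$

Here $M(0)=M_0(0)=[0,\infty)\times\{0\}$, so the estimates in [1] and [2] give neither a bounded set nor Lipschitz continuity.

Limits of local optimality conditions, of whatever order, cannot shrink $M(0)$. Indeed, for $\eta_1>0$ and $t>0$, take $x=(t,\,2t(1-1/\eta_1))$ and choose $u$ to make both constraints active. Then $x$ is a strict local minimizer with independent constraint gradients. Its multiplier $(\eta_1,-\eta_1t)$ tends to $(\eta_1,0)$ as $t\downarrow0$.

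At the origin, however, $d=1$ and the Hessian on $N(0)$ is $2(\lambda-\eta_1)$. Hence $Z_0(0)=\{0\}$ and $Z_1(0)=[0,1]\times\{0\}$. By Theorem 2, $p$ is Lipschitz continuous near $0$ and $\partial p(0)\subset[0,1]\times\{0\}$. Equality holds because $p(u_1,0)=\max\{u_1,0\}$.

**Example 2: the bound $d-1$ cannot be lowered, even after convexification.** Let $d\ge2$, $x=(z,s)\in R^{d-1}\times R$ and $u=(u_1,u_2,u_3)\in R\times R^{d-1}\times R$. Minimize $|z|^2$ subject to

$$-|z|^2+u_1\le0,\qquad sz+u_2=0,\qquad s+u_3=0.$$

The rank defect at the origin is $d$, and the Hessian on $N(0)=R^{d-1}\times\{0\}$ is $2(\lambda-\eta_1)I$. Multipliers of index at most $d-2$ therefore satisfy $\eta_1\le\lambda$. An estimate built from them would give $y_1\le1$ for all $y\in\partial p(0)$.

For $u_3\ne0$, the value $p(u)$ is $|u_2|^2/u_3^2$ if $u_1\le|u_2|^2/u_3^2$, and $+\infty$ otherwise. For every $\tau\ge0$ it follows that

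$$p(u)-\tau u_1\ge(1-\tau)|u_2|^2/u_3^2.$$

Thus $(\tau,0,0)\in\partial^*p(0,0,u_3)$. Letting $u_3\to0$ gives $(\tau,0,0)\in Y(0)$ for all $\tau\ge0$, so that estimate fails.

In particular, the estimate of $\partial p(u)$ announced in [1, (3.16)–(3.17)], which asks for index zero on all of $N(x)$, is not valid as printed when $d\ge2$. It was already known from an example of Arutyunov and Anitescu that multipliers of index zero need not exist under the Mangasarian–Fromovitz condition; see [19, Example 3.1]. Theorem 2 establishes the announced estimate when $d(x)\le1$ throughout $X(u)$ and one of the provisos for (3.5) holds.

**Example 3: some proviso is needed in Corollary 1 and in (3.5).** Minimize $-x_1^2$ subject to

$$x_1^3+x_1x_2+u_1=0,\qquad x_2+u_2=0.$$

Here $d=1$ and every multiplier in $K_1(0)$ has index $1$, so $Z_1(0)=\emptyset$. For $u_2<0$ there is exactly one feasible point. It depends smoothly on $u$ and has $x_1=0$ when $u_1=0$. Hence $\nabla p(0,u_2)=0$, and $0\in Y(0)$.

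In this example the second derivatives of the constraints vanish on $N(0)$. It is an instance of the exceptional case that condition (b) of the index test allows.

## REFERENCES

1. Rockafellar, R.T. 1981. "Augmented Lagrangians and marginal values in parameterized optimization problems", IIASA Working Paper WP-81-19.

2. Rockafellar, R.T. and R.J-B Wets. 1998. *Variational Analysis*, Springer.

3. Mordukhovich, B.S. 2006. *Variational Analysis and Generalized Differentiation I*, Springer.

4. Ye, J.J. and J. Zhang. 2013. "Enhanced Karush–Kuhn–Tucker condition and weaker constraint qualifications", Math. Programming 139, 353–381.

5. Bai, K. and J.J. Ye. 2022. "Directional subdifferential of the value function", arXiv:2211.12597.

6. Mao, W. and J.J. Ye. 2026. "Directional subdifferentials of the value function in Asplund spaces", arXiv:2608.20241.

7. Rockafellar, R.T. 1983. "Marginal values and second-order necessary conditions for optimality", Math. Programming 26, 245–286.

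8. Gollan, B. 1984. "On the marginal function in nonlinear programming", Math. Oper. Res. 9, 208–221.

9. Agrachev, A. and P. Lee. 2009. "Optimal transportation under nonholonomic constraints", Trans. Amer. Math. Soc. 361, 6019–6047.

10. Rizzi, L. and G. Rovelli. 2026. "Topology and regularity of small sub-Riemannian balls under an index condition", arXiv:2610.38962.

11. Arutyunov, A.V. 1998. "Second-order conditions in extremal problems. The abnormal points", Trans. Amer. Math. Soc. 350, 4341–4365.

12. Arutyunov, A.V. and D.Yu. Karamzin. 2007. "Necessary optimality conditions for abnormal problems with geometric constraints", Zh. Vychisl. Mat. Mat. Fiz. 47, 364–375.

13. Avakov, E.R., A.V. Arutyunov and D.Yu. Karamzin. 2014. "An investigation of smooth maps in a neighbourhood of an abnormal point", Izv. Math. 78, 213–250.

14. Yuan, Y. 1990. "On a subproblem of trust region algorithms for constrained optimization", Math. Programming 47, 53–63.

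15. Baccari, A. and A. Trad. 2004. "On the classical necessary second-order optimality conditions in the presence of equality and inequality constraints", SIAM J. Optim. 15, 394–408.

16. Agrachev, A.A. and Yu.L. Sachkov. 2004. *Control Theory from the Geometric Viewpoint*, Springer.

17. Rockafellar, R.T. 1981. "Proximal subgradients, marginal values, and augmented Lagrangians in nonconvex optimization", Math. Oper. Res. 6, 424–436.

18. Bonnans, J.F. and A. Shapiro. 2000. *Perturbation Analysis of Optimization Problems*, Springer.

19. Behling, R., G. Haeser, A. Ramos and D.S. Viana. 2017. "On a conjecture in second-order optimality conditions", arXiv:1706.07833.
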